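\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\inj}{\operatorname{inj}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathcal{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Safety and Singularities of Extremals in Variational Collision Avoidance on Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper asks when the fourth-order equations of variational collision avoidance keep agents apart along all of their solutions, minimizing or not. Let the repulsive potential equal $\varphi(d-r)$ when the distance $d$ between two neighbors is close to a tolerance $r$. Under a mild growth condition on $\varphi$, we prove that no solution on a complete Riemannian manifold converges to a collision in finite time if $\int_0 h\varphi(h)\,dh=\infty$, while two agents can collide if this integral is finite. The threshold is therefore the inverse square. The tolerance may be zero, or any value below the injectivity radius at which the agents cannot jam; almost every such value qualifies. In Euclidean space, for radial repulsive potentials as above whose force is bounded at large distances, we show that every singularity is an escape to infinity in finite time. This never happens for two agents, and it does happen for every number $s\ge3$ of mutually interacting agents. Finally, for bounded repulsive potentials on compact manifolds and Euclidean spaces, and positive tolerances of the same kind, we give a safety guarantee that assumes of the solution only a speed limit $v$ and separated endpoints. The required height of the potential grows like $v^4$, and this power is optimal.
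\end{abstract}

\section{Introduction}

Riemannian cubics, the critical curves of the total squared covariant acceleration, are a standard model of energy-optimal motion on nonlinear spaces \cite{NHP,CS}. When several agents share a space, one adds a repulsive artificial potential to the cost in order to keep neighbors apart. This method was developed in \cite{Assif,Chandra,CoGo}, after work on static obstacles \cite{BCC}, and its reduction by symmetry is studied in \cite{GC3}. It leads to a system of fourth-order differential equations, whose solutions we call \textit{extremals}. Trajectories are commonly computed by shooting, that is, by integrating this system from guessed accelerations and jerks.

Goodman and Colombo \cite{GC} asked how to design the potential so that a prescribed tolerance is guaranteed, and they gave two answers. Global minimizers are safe if the potential is high compared with the cost of a safe reference trajectory (see \cite{GC2} for obstacles). Extremals are safe if the potential is high compared with assumed bounds on their velocity, acceleration and jerk. More recently, Kamm, Terpin and D'Andrea \cite{KTD} replaced the potential by a hard constraint and classified the minimizers for two agents in Euclidean space with zero boundary velocities. These results do not cover an arbitrary extremal, which is what shooting produces.

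For a second-order system, conservation of energy would settle the matter. The invariant of the fourth-order system is linear in the jerk, so it places no bound on the potential. The situation resembles that of celestial mechanics, where the energy is also indefinite. There one asks which singularities are collisions, whether a bounded singular motion must converge (von Zeipel's theorem \cite{McG}), and whether bodies can escape to infinity in finite time. Painlev\'e \cite{Pain} excluded such an escape for three bodies, and it was constructed for five bodies by Xia \cite{Xia} and for four by Xue \cite{Xue}. To our knowledge, these questions have not been answered for the collision avoidance equations.

We make three contributions. (i) We find the threshold for collisions on complete Riemannian manifolds. Let the potential equal $\varphi(d-r)$ near $d=r$, where $r$ is zero or a tolerance below the injectivity radius at which the agents cannot jam. Assume that $h^\kappa\varphi(h)$ is non-increasing near $0$ for some $\kappa>2/3$. If $\int_0h\varphi(h)\,dh=\infty$, then no extremal converges to a collision in finite time, for any number of agents and any graph, with no bound assumed on any derivative. If the integral converges, two agents can collide. (ii) We solve the problems of von Zeipel and Painlev\'e in $\R^n$, for radial repulsive potentials that satisfy these growth and divergence conditions and have bounded force at large distances. Every singularity is an escape to infinity. There are none for two agents, and they exist for every $s\ge3$ agents whose graph has a path through all vertices. On the line they occur for an open set of initial data. (iii) For bounded repulsive potentials on compact manifolds and on $\R^n$, and positive tolerances without jamming, we remove the bounds on acceleration and jerk from the guarantee of \cite{GC}. A speed limit and separated endpoints suffice, and the dependence on the speed is sharp.

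The main tool is an inequality of Lagrange--Jacobi type, obtained by combining a virial identity with the invariant of \cite{GC}. Its curvature errors are absorbed by an interpolation familiar from the regularity theory of biharmonic maps \cite{CWY}. In (ii) we adapt von Zeipel's cluster argument and Opial's convergence argument \cite{Opial}. Escape through repeated close encounters on a line goes back to Mather and McGehee \cite{MM}, although the source of the speed gain is different here. We do not treat jammed configurations, and outside Euclidean space we do not classify the singularities at which the positions have no limit.

Section \ref{sec:back} collects facts about distance functions, and Section \ref{sec:ext} introduces extremals and jamming. The threshold for collisions is Theorem \ref{thm:collision} in Section \ref{sec:coll}. Section \ref{sec:euc} contains the Euclidean results, Theorems \ref{thm:zeipel} and \ref{thm:painleve}. Section \ref{sec:speed} proves the guarantee under a speed limit, Theorem \ref{thm:speed}, and closes with two examples.

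\section{Distance Functions on a Riemannian Manifold}\label{sec:back}

Let $Q$ be a complete connected Riemannian manifold of dimension $n\ge1$. We write $\ip{\cdot}{\cdot}$ for the metric, $d$ for the distance, $\inj(Q)$ for the injectivity radius, $\nabla$ for the Levi-Civita connection, $\frac{D}{dt}$ for the covariant derivative along a curve, and $\mathcal R$ for the curvature endomorphism.

The function $d$ is smooth at pairs $(x,y)$ with $0<d(x,y)<\inj(Q)$, and at pairs of distinct points of a sufficiently small ball. Let $\gamma:[0,\ell]\to Q$ be the unit-speed minimizing geodesic joining such a pair. The derivative of $d$ in the direction $(u,w)\in T_xQ\times T_yQ$ is $\ip{w}{\dot\gamma(\ell)}-\ip{u}{\dot\gamma(0)}$. In particular $|\grad d|=\sqrt2$.

For $o\in Q$, the field $X_o=\frac12\grad d(\cdot,o)^2$ satisfies $\nabla X_o=\Id+O(d(\cdot,o)^2)$. Hence, if $x\ne y$ lie within a small distance $\delta$ of $o$, the derivative of $d$ in the direction $(X_o(x),X_o(y))$ is
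\begin{equation}\label{eq:dilation}
\int_0^\ell\ip{\nabla_{\dot\gamma}X_o}{\dot\gamma}\,dt=(1+O(\delta^2))\,d(x,y).
\end{equation}

The letters $c$ and $C$ denote positive constants that may change from line to line. Primes denote time derivatives of functions with values in a vector space.

\section{Extremals for Multi-agent Systems}\label{sec:ext}

Consider $s\ge2$ agents on $Q$ and an undirected graph with edge set $\E$. A \textit{configuration} is a point $q=(q_1,\dots,q_s)$ of $M=Q^s$, which carries the product metric. For an edge $e=\{i,j\}$ we put $d_e(q)=d(q_i,q_j)$. Given a symmetric potential $V\ge0$, we put
$$U(q)=\sum_{\{i,j\}\in\E}V(q_i,q_j),\qquad F=-\grad U.$$
For a curve $q$ in $M$ we write
$$A=\frac{D\dot q}{dt},\qquad K=|\dot q|^2.$$
The critical points of $\int_0^T(\frac12|A|^2+U)\,dt$, with positions and velocities fixed at both ends, satisfy \cite{CoGo,GC}
\begin{equation}\label{eq:EL}
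\frac{D^2A}{dt^2}+\mathcal R(A,\dot q)\dot q=F(q).
\end{equation}
An \textit{extremal} is any solution of \eqref{eq:EL}. The equation is invariant under time reversal. The first assertion of the next lemma is taken from the proof of \cite[Proposition 3]{GC}.

\begin{lemma}\label{lem:H}
Along an extremal, the quantity $H=\ip{\dot q}{\frac{DA}{dt}}-\frac12|A|^2+U$ is constant, and
\begin{equation}\label{eq:K}
K''=3|A|^2-2U+2H.
\end{equation}
\end{lemma}

\textit{Proof:} We have $H'=\ip{\dot q}{\frac{D^2A}{dt^2}-F}=-\ip{\mathcal R(A,\dot q)\dot q}{\dot q}=0$. Moreover $K''=2|A|^2+2\ip{\dot q}{\frac{DA}{dt}}$, which gives \eqref{eq:K}.\hfill$\square$

\medskip

Throughout, the \textit{tolerance} $r$ is either $0$ or a number in $(0,\inj(Q))$. We denote by $\Sigma$ the set of configurations with $d_e>r$ for all $e\in\E$.

\begin{definition}
Let $p\in M$ satisfy $d_e(p)\ge r$ for all $e\in\E$. An edge with $d_e(p)=r$ is a \textit{contact} of $p$. If $r>0$, we call $p$ \textit{jammed} when no $Y\in T_pM$ satisfies $Yd_e>0$ for all contacts $e$. If $r=0$, no configuration is called jammed. The tolerance is \textit{regular} if there are no jammed configurations.
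\end{definition}

Jammed configurations are the critical points of $\min_e d_e$ in the sense of \cite{BBK}. They are exceptional.

\begin{lemma}\label{lem:regular}
In $\R^n$ every tolerance is regular. On any $Q$, almost every $r\in(0,\inj(Q))$ is regular. If $Q$ is compact, every sufficiently small $r$ is regular.
\end{lemma}

\textit{Proof:} In $\R^n$ take $Y=p$. For compact $Q$ and small $r$, each connected component of the graph of contacts lies within distance $sr$ of one of its agents $o$. Take $Y_i=X_o(p_i)$ on that component and use \eqref{eq:dilation}.

In general, let $p$ be jammed. By separation and Carath\'eodory's theorem, $0$ is a convex combination of affinely independent vectors $\grad d_e(p)$, where $e$ ranges over a set $\mathcal B$ of contacts. Consider the configurations at which the $d_e$, $e\in\mathcal B$, have a common value in $(0,\inj(Q))$ and affinely independent gradients. They form a submanifold, and $p$ is a critical point of the common value on it. Since there are finitely many sets $\mathcal B$, Sard's theorem finishes the proof.\hfill$\square$

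\section{The Threshold for Collisions}\label{sec:coll}

We now let the potential become singular at the tolerance, so that \eqref{eq:EL} is posed on $\Sigma$.

\begin{definition}
A \textit{barrier potential} is a smooth symmetric function $V\ge0$ on $\{d>r\}\subset Q\times Q$ which equals $\varphi(d-r)$ near the set $\{d=r\}$, where $\varphi:(0,h_0)\to[0,\infty)$ is smooth and non-increasing. We write $f=-\varphi'$.

An extremal on $[0,t_*)$, with $t_*<\infty$, has a \textit{singularity} at $t_*$ if it cannot be continued beyond $t_*$. It is a \textit{collision singularity} if $q(t)$ converges to a configuration with a contact, and a \textit{non-collision singularity} if $q(t)$ has no limit.
\end{definition}

We consider the growth condition
\begin{equation}\label{eq:G}
hf(h)\ge\kappa\,\varphi(h)\quad\text{on }(0,h_0),\text{ for some }\kappa>2/3,\tag{G}
\end{equation}
and the divergence condition
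\begin{equation}\label{eq:D}
\int_0 h\,\varphi(h)\,dh=\infty.\tag{D}
\end{equation}
The power $\varphi(h)=h^{-\alpha}$ satisfies both exactly when $\alpha\ge2$. Whenever \eqref{eq:G} is assumed, we fix $\theta$ with
$$\tfrac13<\theta<\tfrac12\min\{\kappa,1\}.$$

Two lemmas prepare the main theorem. The first provides a substitute for the moment of inertia near a possible collision.

\begin{lemma}\label{lem:I}
Assume \eqref{eq:G}. Let $p$ satisfy $d_e(p)\ge r$ for all $e$, suppose that $p$ is not jammed, and let $\rho$ be the distance to $p$ in $M$. There is a smooth function $I=\rho^2+O(\rho^3)$ near $p$ such that $X=\frac12\grad I$ satisfies
\begin{equation}\label{eq:virial}
\ip XF\ge(2\theta+c)\,U-C
\end{equation}
at all points of $\Sigma$ near $p$.
\end{lemma}

\textit{Proof:} The edges that are not contacts of $p$ contribute bounded terms to both sides. A contact $e$ contributes $f(d_e-r)\,Xd_e$ to the left side. Since $\kappa>2\theta$, it suffices to arrange that $Xd_e\ge(1-o(1))(d_e-r)$ as $\rho\to0$, for every contact. If $r=0$, take $I=\rho^2$ and use \eqref{eq:dilation}.

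Let $r>0$, and let $x$ be normal coordinates on $M$ centered at $p$. Put $n_e=\grad d_e(p)$, and choose $Y$ with $\ip{n_e}Y\ge1$ for all contacts. The derivative of the cubic polynomial $\Theta(x)=\ip Yx|x|^2+2\ip Yx^3$ in the direction $n_e$ is
$$\ip{n_e}Y\left(|x|^2+6\ip Yx^2\right)+2\ip Yx\ip{n_e}x\ge\tfrac12|x|^2,$$
because $|n_e|=\sqrt2$. Thus $\ip{\grad\Theta}{\grad d_e}\ge\frac12|x|^2-O(|x|^3)$. On the other hand, $\frac12\grad|x|^2=\sum x^k\partial_k$, and Taylor's formula gives $\sum x^k\partial_kd_e=d_e-r+O(|x|^2)$. Hence $I=|x|^2+\Lambda\Theta$, with $\Lambda$ large, satisfies $Xd_e\ge d_e-r$ near $p$.\hfill$\square$

\medskip

Along an extremal near $p$, we regard $I$ and $\rho$ as functions of time and define
$$Z=\ip XA-(1-\theta)K,\qquad E=|A|^2+K^2+U.$$
The endomorphism $S=\nabla X$ equals $\Id+O(\rho)$, and $|X|^2=(1+O(\rho))I$. Since $\frac12I'=\ip X{\dot q}$ and $\frac12I''=\ip XA+\ip{S\dot q}{\dot q}$, we have
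\begin{equation}\label{eq:Z}
Z=\tfrac12I''-(2-\theta+O(\rho))K,\qquad |I'|\le2(1+O(\rho))\sqrt{IK}.
\end{equation}

\begin{lemma}\label{lem:LJ}
Under the hypotheses of Lemma \ref{lem:I}, let $q$ be an extremal that stays in a sufficiently small neighborhood of $p$. Then there is a smooth function $P$ of time such that
\begin{equation}\label{eq:LJ}
Z''+P'\ge cE-C,\qquad |P|\le C\rho\sqrt{KE}.
\end{equation}
The constants depend on the extremal only through $H$.
\end{lemma}

\textit{Proof:} Differentiating twice and using \eqref{eq:EL}, we find
$$\ip XA''=2\ip{S\dot q}A'+\ip XF-\ip{SA}A-\ip{(\nabla_{\dot q}S)\dot q}A-\ip X{\mathcal R(A,\dot q)\dot q}.$$
Now $2\ip{S\dot q}A=K'+2\ip{(S-\Id)\dot q}A$. Adding $\theta$ times \eqref{eq:K}, we obtain
\begin{equation}\label{eq:LJ0}
Z''-2\ip{(S-\Id)\dot q}A'=\ip XF-2\theta U+(3\theta-1)|A|^2+2\theta H+O(\rho|A|^2+K|A|).
\end{equation}
To absorb the error $K|A|$, we use
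$$\left(K\ip X{\dot q}\right)'=K^2+O(\rho K^2+\rho K|A|).$$
Choose $\lambda$ so large that the term $O(K|A|)$ in \eqref{eq:LJ0} is at most $\frac12(3\theta-1)|A|^2+\frac12\lambda K^2$ in absolute value, and put
$$P=\lambda K\ip X{\dot q}-2\ip{(S-\Id)\dot q}A.$$
All the remaining errors are $O(\rho)(|A|^2+K^2)$. Since $3\theta>1$, the first inequality in \eqref{eq:LJ} follows from \eqref{eq:virial} when $\rho$ is small. The second is immediate.\hfill$\square$

\begin{theorem}\label{thm:collision}
Let $V$ be a barrier potential.
\begin{enumerate}
\item[(a)] Assume \eqref{eq:G} and \eqref{eq:D}. Let $q$ be an extremal on $[0,t_*)$, $t_*<\infty$, for any number of agents and any graph. If $q(t)$ converges as $t\to t_*$ to a configuration $p$ that is not jammed, then $p$ has no contact and $q$ can be continued beyond $t_*$.
\item[(b)] If \eqref{eq:D} fails, then the system of two neighboring agents has an extremal of bounded speed with a collision singularity.
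\end{enumerate}
\end{theorem}

\textit{Proof:} (a) Reverse and shift time, so that $q$ is defined on $(0,t_0]$ and $q(t)\to p$ as $t\to0$. Decreasing $t_0$, we may assume that \eqref{eq:Z} and \eqref{eq:LJ} hold, and that $\rho\le\delta$ for a small $\delta$ chosen below. The constants that multiply $\delta$ will not depend on $t_0$.

\smallskip
\textit{Step 1: $\int_0^{t_0}t^{3/2}E\,dt<\infty$.} Let $0<2b<a<t_0$. Let $\psi$ be the continuous function that vanishes on $(0,b]$, is affine on $[b,a]$, and equals $t^{-1/2}$ on $[a,t_0]$. Its slope $k$ on $[b,a]$ satisfies $a^{-3/2}\le k\le2a^{-3/2}$. Define $w$ by $w''=\psi$ and $w=0$ on $(0,b]$.

On $[b,a]$ we have $(w')^2=\frac32w\psi$. For $t\ge a$ we have $\psi\ge\frac12t^{-1/2}$ on $[\frac34t,t]$, so that $w(t)\ge t^{3/2}/64$. Also $w'\le2t^{1/2}$ everywhere. Hence $(w')^2\le256\,w\psi$ on $(0,t_0]$, and \eqref{eq:LJ} gives
$$w'|P|\le C\delta\,(wE+\psi K).$$
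Multiply \eqref{eq:LJ} by $w$, integrate by parts on $[b,t_0]$, and use \eqref{eq:Z}. The boundary terms at $b$ vanish, and we get
\begin{equation}\label{eq:weighted}
(c-C\delta)\int wE+(2-\theta-C\delta)\int\psi K\le C_1+\frac12\int\psi I''.
\end{equation}
Here and below, $C_1$ may depend on $q$ and $t_0$, but not on $a$ or $b$.

The last term is controlled by a Hardy inequality. Put
$$J_1=\int_a^{t_0}t^{-3/2}I',\qquad J_2=\int_a^{t_0}t^{-5/2}I,\qquad J_3=\int_a^{t_0}t^{-1/2}K.$$
Integration by parts gives $J_1\ge\frac32J_2-a^{-3/2}I(a)$, while \eqref{eq:Z} gives $J_1\le\frac34J_2+(\frac43+C\delta)J_3$. Eliminating $J_2$, we find $J_1\le(\frac83+C\delta)J_3+a^{-3/2}I(a)$. Therefore
\begin{align*}
\frac12\int\psi I''&=\frac12\psi(t_0)I'(t_0)-\frac k2\big(I(a)-I(b)\big)+\frac14J_1\\
&\le C_1+a^{-3/2}I(b)+\Big(\frac23+C\delta\Big)\int\psi K.
\end{align*}
Since $2-\theta>\frac23$, for small $\delta$ the inequality \eqref{eq:weighted} yields
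$$c\int_a^{t_0}t^{3/2}E\,dt\le C_1+a^{-3/2}I(b).$$
Let $b\to0$, so that $I(b)\to0$, and then let $a\to0$. This completes Step 1. From now on, constants may depend on $q$ and $t_0$.

\smallskip
\textit{Step 2: the error $P$ is integrable.} By Step 1 and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:speed}
|\dot q(t)|\le C+\int_t^{t_0}|A|\le Ct^{-1/4},\qquad\text{and so}\qquad\rho(t)\le Ct^{3/4}.
\end{equation}
Thus $|P|\le Ct^{1/2}\sqrt E\le C(t^{3/2}E+t^{-1/2})$, which is integrable. Evaluate \eqref{eq:LJ} at time $\sigma$, multiply by $\sigma-t$, and integrate over $[t,t_0]$. This gives
\begin{equation}\label{eq:m}
Z(t)\ge m(t)-C_2,\qquad m(t):=c\int_t^{t_0}(\sigma-t)E(\sigma)\,d\sigma,
\end{equation}
with a constant $C_2>0$.

\smallskip
\textit{Step 3: $p$ has no contact.} Suppose that $e$ is a contact of $p$. Then $q(t)\ne p$, so $u=\sqrt I$ is smooth and positive. By \eqref{eq:Z}, $(u')^2\le(1+C\delta)K$. Since $\theta<\frac12$ and $\delta$ is small, \eqref{eq:Z} and \eqref{eq:m} give
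$$uu''=\tfrac12I''-(u')^2\ge\tfrac14(u')^2-C_2.$$
If $u'(t)>2\sqrt{C_2}$ at some time $t$, then $u'$ keeps increasing on $[t,t_0]$, so that $u'(t)\le u'(t_0)$. Hence $u'$ is bounded above. As $u\to0$ at $t=0$, there is $L$ such that
$$u(t)\le Lt.$$

Next, $\frac12I''\ge Z\ge m-C_2$, and $m$ is non-increasing. Therefore
$$2t^2\big(m(3t)-C_2\big)\le I(3t)-2I(2t)+I(t)\le10L^2t^2.$$
So $m$ is bounded, and monotone convergence gives $\int_0^{t_0}tU\,dt<\infty$. But $d_e-r\le\sqrt2\,\rho\le3Lt$, so that $U\ge\varphi(3Lt)$ for small $t$. This contradicts \eqref{eq:D}.

\smallskip
\textit{Step 4: continuation.} We now know that $p\in\Sigma$, so $F$ is bounded along $q$ and $|\frac{D^2A}{dt^2}|\le C(1+K|A|)$. By \eqref{eq:speed}, $K$ is integrable. Gronwall's inequality then bounds $A$ and $\frac{DA}{dt}$, and hence $\dot q$. The state remains in a compact subset of the domain of \eqref{eq:EL}, so the extremal can be continued.

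\smallskip
(b) Let $\gamma$ be a unit-speed geodesic. Put $q_1=\gamma(-\frac12(r+h))$ and $q_2=\gamma(\frac12(r+h))$, where $0<h\le h_1$ and $h_1$ is small. The curvature term vanishes and the forces are tangent to $\gamma$, so \eqref{eq:EL} reduces to $h''''=2f(h)$.

Since $\varphi$ is non-increasing, $h^2\varphi(h)\le2\int_0^h\sigma\varphi(\sigma)\,d\sigma$. Integration by parts therefore shows that $N=\int_0^{h_1}h^2f(h)\,dh$ is finite. Choose $v>0$ with $v^4>16N$, and start from $(h,h',h'',h''')=(h_1,-v,0,0)$. As long as $h>0$ and $h'\le-v/2$, we have $t-\sigma\le2h(\sigma)/v$ for $\sigma\le t$. Consequently
$$0\le h'(t)+v=\int_0^t(t-\sigma)^2f(h(\sigma))\,d\sigma\le\frac{8N}{v^3}<\frac v2.$$
So $-v\le h'<-v/2$ persists, and $h$ tends to $0$ within time $2h_1/v$.\hfill$\square$

\medskip

A curve of finite length in the complete manifold $M$ converges. We therefore obtain the following.

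\begin{corollary}
Let $r$ be regular and $\varphi(h)=h^{-\alpha}$ with $\alpha\ge2$. Then no extremal has a collision singularity, and an extremal can have a singularity only if some agent travels an infinite distance. For $0<\alpha<2$, two agents can collide.
\end{corollary}

\begin{remark}
Curves of class $H^2$ are Lipschitz. So for $\alpha\ge1$, every such curve that reaches a contact has infinite cost. In the range $1\le\alpha<2$, which includes the potential $1/(d^2-r^2)$ with $r>0$, all curves of finite cost are therefore safe, while extremals can still collide.
\end{remark}

\section{Singularities in Euclidean Space}\label{sec:euc}

In this section $Q=\R^n$ and $r\ge0$ is arbitrary. We assume that $V=\varphi(d-r)$ for all $d>r$, where $\varphi\ge0$ is smooth and non-increasing on $(0,\infty)$ and $f$ is bounded on $[1,\infty)$. We also assume \eqref{eq:G} and \eqref{eq:D}. The forces sum to zero, so the barycenter of the agents is a cubic polynomial in time.

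\subsection{Bounded extremals have no singularities}

\begin{theorem}\label{thm:zeipel}
If an extremal has a singularity at $t_*<\infty$, then $\max_{i,j}|q_i(t)-q_j(t)|\to\infty$ as $t\to t_*$. If every agent has at most one neighbor, then all extremals exist for all time.
\end{theorem}

\textit{Proof:} Let $p\in M$ satisfy $d_e(p)\le r$ for all $e$, and put $I_p=|q-p|^2$ and $X=q-p$. With this choice $S=\Id$, and \eqref{eq:LJ0} holds with no error term:
$$Z''=\ip XF-2\theta U+(3\theta-1)|A|^2+2\theta H,\qquad Z=\tfrac12I_p''-(2-\theta)K.$$
Convexity of $d_e$ gives $Xd_e\ge d_e(q)-d_e(p)\ge d_e(q)-r$. By \eqref{eq:G}, and since $\varphi$ is bounded away from $h=0$, we get $\ip XF\ge\kappa U-C$. Thus $Z''\ge-C$, so $Z$ is bounded below on $[0,t_*)$, and so is $I_p''$. It follows that $I_p$ has a limit in $[0,\infty]$ at $t_*$.

Take $p=0$. If $|q|\to\infty$, the first assertion holds, because the barycenter is bounded. Suppose instead that $|q|$ has a finite limit. We show that $q$ converges, which is impossible by Lemma \ref{lem:regular} and Theorem \ref{thm:collision}(a).

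If $r>0$, every $p$ near $0$ is allowed above, and each $I_p$ is bounded. Hence $\ip qp=\frac12(I_0+|p|^2-I_p)$ converges for all such $p$, and so $q$ converges.

For $r=0$ we follow von Zeipel \cite{McG}. Let $\Omega$ be the set of accumulation points of $q(t)$ as $t\to t_*$. Choose $p\in\Omega$ with the largest number of distinct points among $p_1,\dots,p_s$. Let $\Pi$ be the orthogonal projection onto the subspace
$$\mathcal L=\{x\in M: x_i=x_j\text{ whenever }p_i=p_j\}.$$
Let $\mathcal B$ be a closed ball about $p$ on which $x_i\ne x_j$ whenever $p_i\ne p_j$. The choice of $p$ gives $\Omega\cap\mathcal B\subset\mathcal L$. The map $\Pi$ replaces each agent by the barycenter of its cluster, and the forces within a cluster cancel. Hence $(\Pi q)''''$ is bounded while $q\in\mathcal B$.

If $q$ does not converge to $p$, then, after shrinking $\mathcal B$, there are intervals $[a_k,b_k]$ with $a_k\to t_*$ on which $q\in\mathcal B$, such that $q(a_k)\to p$ and $q(b_k)\in\partial\mathcal B$. On these intervals $q-\Pi q\to0$ uniformly. The curves $\sigma\mapsto\Pi q(a_k+\sigma(b_k-a_k))$, $0\le\sigma\le1$, are uniformly bounded, and their fourth derivatives tend to zero uniformly. A subsequence therefore converges uniformly to a polynomial curve. This curve has constant norm, since $|q|$ converges, so it is constant. But it joins $p$ to $\partial\mathcal B$, a contradiction.

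Finally, if every agent has at most one neighbor, the system splits into free agents and pairs. At a singularity of a pair, the distance would tend to infinity. The force would then be bounded near $t_*$, and so would the positions, which is absurd.\hfill$\square$

\subsection{Escape to infinity in finite time}

Let $s\ge3$, and suppose that the graph contains a path through all the agents, as the complete graph does. We show that the escape allowed by Theorem \ref{thm:zeipel} takes place. The reason is that two agents approaching at high speed can only be stopped within a thin layer. This produces a very large jerk, which persists and drives another pair together at a still higher speed.

Number the agents along the path and place them on a line in this order. Motions on a line solve \eqref{eq:EL} in $\R^n$ as well, so we may take $n=1$. The gaps $y_a=q_{a+1}-q_a-r$, $1\le a\le s-1$, are positive. Define $w_1,\dots,w_{s-1}$ and $W$ by
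$$2w_a-w_{a-1}-w_{a+1}=y_a,\qquad w_0=w_s=0,\qquad W=\sum_aw_a.$$
The inverse matrix of this system has the positive entries $\min\{a,b\}(s-\max\{a,b\})/s$. So there is $c_0\in(0,1]$, depending only on $s$, such that
\begin{equation}\label{eq:c0}
\min_{1\le a\le s-1}w_a\ge c_0W,\qquad\max_ay_a\ge c_0W.
\end{equation}
Let $g_a$ be the sum of $f(q_j-q_i-r)$ over the edges $\{i,j\}$ with $i\le a<j$, so that $g_0=g_s=0$. Then $q_i''''=g_{i-1}-g_i$, and therefore
\begin{equation}\label{eq:w}
w_a''''=g_a,\qquad0\le g_a\le|\E|\sup_{h\ge y_a}f(h).
\end{equation}

Call a state $(q,q',q'',q''')$ \textit{expanding} if $w_a^{(k)}\ge0$ for all $a$ and $k=1,2,3$. By \eqref{eq:w}, this property persists in forward time. For an expanding state, define the rates
$$\omega_a=\max_{k=1,2,3}\big(w_a^{(k)}/W\big)^{1/k},\qquad\omega=\max_a\omega_a.$$
We fix the constants
$$B=\frac4{c_0},\qquad B_1=1+6B+18B^2,\qquad c_1=\frac{c_0}{48B},\qquad\Lambda=\frac{2B_1}{c_1}.$$
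An expanding state is \textit{primed} if $W\ge1$ and some index $b$ satisfies
$$y_b\ge\tfrac12c_0W,\qquad\omega_b\le\omega/\Lambda.$$

\begin{lemma}\label{lem:primed}
There is $\omega_*>0$ with the following property. If an extremal is primed at time $0$ and $\omega(0)\ge\omega_*$, then it is primed again at some time $t\in(0,6B/\omega(0)]$ with $\omega(t)\ge2\omega(0)$.
\end{lemma}

\textit{Proof:} Put $\mu=(BB_1+1)\Lambda$ and fix an integer $N\ge4B/c_0$. Fix $\delta\in(0,c_0/4)$ so small that $c_1/(3\sqrt{B\delta})>\mu^N$.

Take $W(0)$ and $1/\omega(0)$ as the units of length and time. Since $W(0)\ge1$ in the original units, \eqref{eq:w} shows that in the new units
\begin{equation}\label{eq:small}
g_a\le\omega_*^{-4}|\E|\sup_{h\ge\delta}f(h)=o(1)\qquad\text{whenever }y_a\ge\delta.
\end{equation}
Here $o(1)$ denotes a quantity that tends to zero as $\omega_*\to\infty$, uniformly in the state.

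All terms of the Taylor expansions of the $w_a$ are non-negative, including the remainders. Hence $W(t+\Delta)-W(t)\ge\omega(t)\Delta/6$ when $\omega(t)\Delta\ge1$. It follows that
\begin{equation}\label{eq:length}
\Delta\le6B/\omega(t)\qquad\text{whenever }W(t+\Delta)\le B.
\end{equation}
By Theorem \ref{thm:zeipel}, the extremal exists as long as $W$ is bounded. So $W$ reaches the value $B$ at a time $t_1\le6B$. We work on $[0,t_1]$, where $1\le W\le B$.

\smallskip
\textit{Step 1: $\omega$ exceeds $\mu^N$.} Write $w_b=\pi+u$, where $\pi$ is the cubic Taylor polynomial of $w_b$ at $0$. Then $u$ and its first four derivatives are non-negative. Since $\omega_b(0)\le1/\Lambda$, we have $0\le\pi'\le B_1/\Lambda=c_1/2$, and hence $\pi\le2$. By \eqref{eq:c0}, $w_b(t_1)\ge4$, so $u(t_1)\ge2$.

In view of \eqref{eq:small}, $y_b$ must therefore reach $\delta$ at a first time $t_2<t_1$, and $u(t_2)$ and $u'(t_2)$ are $o(1)$. The function $z=w_{b-1}+w_{b+1}=2w_b-y_b$ is convex, and
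$$z(t_2)-z(0)\ge y_b(0)-\delta\ge c_0/4.$$
Thus $z'\ge c_0/(24B)=2c_1$ on $[t_2,t_1]$. On this interval we obtain
$$0<y_b(t)\le\delta+2u(t)-c_1(t-t_2).$$
Let $t_3\in(t_2,t_1)$ be the first time at which $u=\delta$. Then $t_3-t_2\le3\delta/c_1$. Since $u''$ is non-decreasing,
$$\delta\le o(1)+\tfrac12u''(t_3)\,(3\delta/c_1)^2.$$
For large $\omega_*$ this gives $w_b''(t_3)\ge u''(t_3)\ge c_1^2/(9\delta)$. Hence $\omega(t_3)\ge c_1/(3\sqrt{B\delta})>\mu^N$.

\smallskip
\textit{Step 2: a new primed state.} For $0\le j\le N$, let $\tau_j\le t_3$ be the first time at which $\omega=\mu^j$. For some $j<N$, the function $W$ increases by at most $B/N$ on $[\tau_j,\tau_{j+1}]$. Let $y_a$ be a largest gap at time $\tau_j$. Every $w_i$ is non-decreasing, so $y_a$ decreases by at most $B/N$ on this interval. By \eqref{eq:c0}, throughout the interval,
$$y_a\ge c_0W-2B/N\ge\tfrac12c_0W\ge\delta.$$
Hence $w_a''''=o(1)$ there.

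The interval has length at most $6B\mu^{-j}$ by \eqref{eq:length}, and $w_a^{(k)}(\tau_j)\le B\mu^{jk}$ for $k=1,2,3$. Taylor's formula gives
$$w_a^{(k)}(\tau_{j+1})\le BB_1\mu^{jk}+o(1)\le(BB_1+1)\mu^{jk}.$$
So at time $\tau_{j+1}$ we have $\omega_a\le(BB_1+1)\mu^j=\omega/\Lambda$. As $W$ has not decreased, this state is primed. Its rate is $\mu^{j+1}\ge2$, and $\tau_{j+1}\le6B$.\hfill$\square$

\begin{theorem}\label{thm:painleve}
Let $s\ge3$, and suppose that the graph contains a path through all the agents. Then, in every dimension, there are extremals with a non-collision singularity, along which $\max_{i,j}|q_i-q_j|\to\infty$ in finite time. For $n=1$, their initial states contain a non-empty open set.
\end{theorem}

\textit{Proof:} Start from a primed state with $\omega\ge\omega_*$ and apply Lemma \ref{lem:primed} repeatedly. We obtain times, all at most $12B/\omega_*$, along which $\omega\to\infty$. Since $W\ge1$, the extremal must have a singularity by time $12B/\omega_*$. Theorem \ref{thm:zeipel} describes this singularity.

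It remains to find an open set of such states. The $w_a$ and the barycenter, with their first three derivatives, are affine coordinates on the space of states. Take all the gaps equal and large, and all $w_a^{(k)}$ equal to $1$ for $k=1,2,3$, except that $w_2'$ is very large. This is where $s\ge3$ is used. All the required inequalities then hold strictly with $b=1$, so they also hold at nearby states.\hfill$\square$

\begin{corollary}
In addition to the assumptions of this section, let $n\ge2$ and let $f(h)=0$ for large $h$, as for agents with a finite sensing radius. Then all extremals exist for all time if and only if every agent has at most one neighbor.
\end{corollary}

\textit{Proof:} One direction is part of Theorem \ref{thm:zeipel}. If some agent has two neighbors, apply Theorem \ref{thm:painleve} to these three agents on a line. Leave the others at rest, far from the line and from each other.\hfill$\square$

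\begin{remark}
We do not know whether the initial states that lead to escape have measure zero when $n\ge2$.
\end{remark}

\section{Collision Avoidance under a Speed Limit}\label{sec:speed}

We return to bounded potentials and to extremals on a fixed interval $[0,T]$. The guarantee in \cite[Proposition 3]{GC} combines the invariant $H$ with assumed bounds on acceleration and jerk. We show that, at the two times where these bounds are needed, they follow from a bound on the speed.

\subsection{The safety guarantee}

Away from jammed configurations, repulsive forces cannot cancel each other. The next lemma turns this into an estimate.

\begin{lemma}\label{lem:interp}
Let $z\in C^3([-\varepsilon,\varepsilon];\R^N)$ and $Y\in\R^N$ satisfy $|z|\le\Lambda$, $|Y|\le\Lambda$ and
$$|z'''|\le\ip{z'''}Y+\Lambda(1+|z'|).$$
Then $|z'(0)|+|z''(0)|\le C(\varepsilon,\Lambda)$.
\end{lemma}

\textit{Proof:} Let $\chi=(\varepsilon^2-t^2)^3$. Three integrations by parts give
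$$\int\chi|z'''|\le C+\Lambda\int\chi|z'|.$$
For $0<\eta\le\frac12$, put $\ell=\eta(\varepsilon-|t|)$. Taylor's formula for $z(t+\ell)-z(t-\ell)$ gives
$$|z'(t)|\le\frac\Lambda\ell+\frac\ell4\int_{t-\ell}^{t+\ell}|z'''|.$$
We have $\chi(t)\le C\chi(\sigma)$ for $|\sigma-t|\le\ell$, so Fubini's theorem yields $\int\chi|z'|\le C/\eta+C\eta^2\int\chi|z'''|$. Taking $\eta$ small, we conclude that $\int\chi|z'''|\le C$. Hence the quadratic Taylor polynomial of $z$ at $0$ is bounded on $[-\varepsilon/2,\varepsilon/2]$, and so are its coefficients.\hfill$\square$

\begin{theorem}\label{thm:speed}
Let $Q$ be compact or $Q=\R^n$, and let $r>0$ be regular. There is $R_0>r$, with $R_0=\infty$ for $\R^n$, such that the following holds whenever $r<r^*<R<R_0$. The constant $C$ depends only on $Q$, the graph, $r$, $r^*$ and $R$.

Let $V\ge0$ be a symmetric $C^1$ function on $Q\times Q$. Suppose that $V=\Phi(d)$ for $d<r^*$, with $\Phi$ non-increasing, and that $V\le V^-$ and $|\grad V|\le\Gamma$ for $d\ge r^*$. Suppose that
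\begin{equation}\label{eq:height}
\Phi(r)>|\E|\,V^-+C\,(v^4+\Gamma).
\end{equation}
Let $q$ be an extremal on $[0,T]$ such that $|\dot q_i|\le v$ for all $i$, and $d_e\ge R$ for all $e$ at $t=0$ and $t=T$. Then $d_e(q(t))>r$ for all $e\in\E$ and $t\in[0,T]$.
\end{theorem}

\textit{Proof:} We first choose $R_0$ so that the following holds. Every configuration with all $d_e\ge r$ admits a tangent vector $Y$ such that
\begin{equation}\label{eq:Y}
|Y|\le C,\qquad Yd_e\ge1\quad\text{whenever }d_e\le R.
\end{equation}
In $\R^n$, take the connected components of the graph of edges with $d_e\le R$, and dilate each one at rate $1/r$ about one of its agents.

For compact $Q$, each configuration $p$ with all $d_e(p)\ge r$ is unjammed. So it has a neighborhood carrying a bounded field $Y$ with $Yd_e\ge1$ for the contacts of $p$. We may assume that on this neighborhood $d_e>R_p>r$ for the other edges. Take a finite subcover, and let $R_0$ be the minimum of $\inj(Q)$ and the corresponding $R_p$.

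If $v=0$ there is nothing to prove. Otherwise, multiply time by $(v^4+\Gamma)^{1/4}$, which divides the potential by $v^4+\Gamma$. After this, the speeds and $\Gamma$ are at most $1$. Suppose that the conclusion fails, and let $t_0$ be the first time at which some $d_e$ equals $r$. We must show that $\Phi(r)\le|\E|V^-+C$.

Each $d_e$ changes at rate at most $2$. Hence $t_0$ and $T-t_0$ are at least $(R-r)/2$. Let $\varepsilon>0$ be small, depending only on $Q$, the graph and the radii, and consider the interval $|t-t_0|\le\varepsilon$. Transport the vector $Y$ of \eqref{eq:Y} at $q(t_0)$ in parallel along $q$.

An edge with $d_e(q(t_0))>R$ has $d_e\ge r^*$ on the whole interval. For any other edge, $d_e$ stays in a fixed compact subinterval of $(0,\inj(Q))$. There the Hessian of $d_e$ is bounded, so $Yd_e\ge\frac12$ on the whole interval. Put $f_e=-\Phi'(d_e)\ge0$ when $d_e<r^*$, and $f_e=0$ otherwise. Then
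$$\ip FY\ge\tfrac12\sum_ef_e-C,\qquad|F|\le\sqrt2\sum_ef_e+C.$$
In particular, $|F|\le\ip F{2\sqrt2\,Y}+C$.

Let $z(t)$ be the parallel transport of $\dot q(t)$ to $T_{q(t_0)}M$. Then $z'$, $z''$ and $z'''$ are the transports of $A$, $\frac{DA}{dt}$ and $\frac{D^2A}{dt^2}$. By \eqref{eq:EL}, $z'''$ differs from the transport of $F$ by at most $C|z'|$. Lemma \ref{lem:interp} applies, and gives $|A|+|\frac{DA}{dt}|\le C$ at $t_0$.

On $[0,2\varepsilon]$ all distances $d_e$ are at least $r^*$, so $|F|\le C$. The same lemma, with $Y=0$, gives $|A|+|\frac{DA}{dt}|\le C$ at time $\varepsilon$. Since $H$ is constant,
$$\Phi(r)\le U(q(t_0))\le U(q(\varepsilon))+C\le|\E|V^-+C.$$
Undoing the scaling, this contradicts \eqref{eq:height}.\hfill$\square$

\medskip

The theorem applies to the family $V^k_{D,\epsilon}=1/(\epsilon+(d/D)^k)$ used in \cite{GC}. On a compact manifold we multiply it by a fixed smooth cutoff in $d$, equal to $1$ for $d\le r^*$ and to $0$ for $d\ge R$.

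\begin{corollary}\label{cor:family}
In the setting of Theorem \ref{thm:speed}, let $r<D<r^*$, $v>0$ and $0<\epsilon<1/(Cv^4)$. For all large $k$, every extremal for $V^k_{D,\epsilon}$ with speeds at most $v$, and with all $d_e\ge R$ at both endpoints, avoids collision with tolerance $r$.
\end{corollary}

\textit{Proof:} As $k\to\infty$, we have $\Phi(r)\to1/\epsilon$, while $V^-$ and $\Gamma$ can be taken to tend to $0$. So \eqref{eq:height} holds.\hfill$\square$

\begin{remark}
The power $v^4$ in \eqref{eq:height} cannot be lowered. Let $V=\Phi(d)$ for $d\le R$, with $\Phi$ non-increasing. Place two agents at $\gamma(\pm y/2)$ on a unit-speed geodesic, so that $y''''=-2\frac{d}{dy}\Phi(|y|)$. Start from $(y,y',y'',y''')=(R,-v,0,0)$. As long as $y\ge-R$ and $|y'+v|\le v/2$, the elapsed time is at most $4R/v$, and
$$|y'+v|\le\Big(\frac{4R}v\Big)^2\cdot\frac2v\cdot2\Phi(0).$$
If $\Phi(0)<v^4/(128R^2)$, the right side is less than $v/2$. The agents then pass through each other and separate to distance $R$, with speeds below $v$. Taking $\Phi$ constant on $[0,r]$ and $V=0$ for $d\ge r^*$, we see that a height of order $v^4$ is necessary.
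\end{remark}

\subsection{Examples}

\subsubsection{Four agents in $\R^3$}
The first simulation of \cite{GC} has four agents, a graph containing a path through all of them, and the potential $V^{16}_{2,\epsilon}$. At $\epsilon=0$ this is a barrier potential with $r=0$ and $\alpha=16$. By Theorem \ref{thm:zeipel}, none of its extremals has a singularity while the agents remain in a bounded workspace. By Theorem \ref{thm:painleve}, some of its extremals leave every bounded workspace in finite time.

\subsubsection{Three agents on $S^2$}
Consider three mutually neighboring agents on the unit sphere, with $0<r<\pi$. At a jammed configuration, a convex combination of the gradients of the contacts vanishes. This forces all three contacts to be present, with opposite directions at each agent. The three arcs then form a great circle, so $r=2\pi/3$. Every other tolerance is regular. For these tolerances, barrier potentials satisfying \eqref{eq:G} and \eqref{eq:D} have no collision singularities, and Corollary \ref{cor:family} provides bounded potentials that are safe under a given speed limit.

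\end{document}
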